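# Accelerated Gradient Methods with Bregman Prox-functions: Improving Nesterov's Constants in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

For composite objectives that are smooth in an arbitrary norm, the best known accelerated gradient methods have error about $4L\Delta/k^2$, where $\Delta$ is the initial Bregman divergence. Under $\lambda$-strong convexity their error decays like $\exp(-k\sqrt{\lambda/L})$. For Euclidean norms the constant can be halved and the exponent doubled, but the proofs rely on the inner product. We obtain such gains without it. For every norm and prox-function we lower the constant $4$ to $34/9$ and increase the exponent. If the divergence is nearly symmetric at small scales, as it is for the Shannon and von Neumann entropies, we reach the constant $2+o(1)$, which is optimal for this class, and the exponent $\sqrt2-o(1)$. For the entropy on the simplex we reach the exponent $2-o(1)$. The nonsmooth term is arbitrary, and the dimension enters only through $\Delta$.

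## 1 Introduction

Many learning problems minimize the sum of a smooth risk and a regularizer:

$$\min_x\ J(x)=f(x)+\Psi(x).\tag{1}$$

The natural norm is often not Euclidean. In boosting, for example, $x$ is a distribution, $f$ is smooth in the $\ell_1$ norm, and $\Psi$ contains an entropy. Accelerated gradient methods (AGM) handle such problems through a prox-function $d$ and its Bregman divergence $\Delta$ [2, 3, 4].

Zhang, Saha and Vishwanathan [1] extended AGM with estimation functions (AGM-EF) to objectives that are strongly convex relative to $d$. Suppose, after a normalization, that $d$ is $1$-strongly convex, $f$ is $L$-smooth and $\Psi-\lambda d$ is convex. Their main theorem [1, Section 3] states that after $k$ gradient evaluations

$$J(x_k)-J(x)\le \Delta(x,x_0)\min\left\{\frac{4L}{(k+1)^2},\ L\Big(1+\sqrt{\tfrac{\lambda}{4L}}\Big)^{-2k+2}\right\}.\tag{2}$$

We compare such bounds by two numbers: the *constant* $C$ in $CL\Delta/k^2$, and the *exponent* $c$ in $\exp(-ck\sqrt{\lambda/L})$ as $\lambda/L\to0$. In (2), $C=4$ and $c=1$.

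In Euclidean space both numbers are now settled.

- The optimized gradient method [7, 8] has $C=2$, which is optimal [9]. OptISTA [10] attains it for composite problems.
- The triple momentum method [12] and ITEM [13] have the optimal exponent $c=2$. For composite problems, Ushiyama [11] obtained $c=\sqrt2$ and Upadhyaya et al. [14] obtained $c=2$.

For other norms we know of no improvement on $C=4$ or $c=1$. Later work widened the problem class [5] or changed the smoothness hypothesis [16, 17], and the bound in [6, Fact 4] still has $C=4$. The closest result is due to Park, Park and Ryu [15]. They obtain $C=2$ with a Bregman mirror step, for unconstrained smooth problems and norms given by a quadratic form.

We replace both 4's in (2) by smaller numbers. Table 1 summarizes the results.

| Geometry | $C$ | $c$ | Reference |
|---|---|---|---|
| Euclidean | $2$ | $2$ | [10, 14] |
| Any norm and prox-function | $4$ | $1$ | [1] |
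| Any norm and prox-function | $34/9$ | $6/\sqrt{34}$ | Theorem 1(a) |
| Vanishing asymmetry (entropies, $\ell_p$) | $2+o(1)$ | $\sqrt2-o(1)$ | Theorem 1(b) |
| Entropy on the simplex | $2+o(1)$ | $2-o(1)$ | Theorems 1(b) and 3 |

*Table 1. The last three rows are new.*

These results count gradient evaluations, and our auxiliary problems are more expensive than a Bregman projection. Also, $f$ must be smooth on the whole space, as in [6, 10, 14], whereas [1] needs smoothness only on $\operatorname{dom}\Psi$. All our gradients are still evaluated at feasible points.

We keep the estimation functions of [1] and give the newest gradient extra weight, a device familiar from optimistic online learning [18]. The error of each step then becomes a *second* difference of the iterates. Our main contribution is a pair of inequalities that bound this second difference in a general norm, where the parallelogram law is unavailable.

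**Outline of the paper.** Section 2 proves the two inequalities. Section 3 gives the algorithm, its rate and a bound on the duality gap. Section 4 doubles the exponent on the simplex, and Section 5 treats examples.

## 2 Preliminaries

Let $E$ be a finite-dimensional real space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The prox-function $d$ is closed, $\sigma$-strongly convex and essentially smooth. The last condition means that $d$ is differentiable on $U=\operatorname{int}\operatorname{dom}d\neq\emptyset$ and has no subgradient outside $U$. The conjugate $d^*$ then has a $1/\sigma$-Lipschitz gradient $\nabla d^*:E^*\to U$, which inverts $\nabla d$. For the simplex and for density matrices, $E$ is the affine hull, translated to the origin. Write

$$\Delta(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\qquad S(x,y)=\Delta(x,y)+\Delta(y,x).$$

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz on $E$, and $f-\lambda_1d$ is convex, where $0\le\lambda_1<L/\sigma$ and $U=E$ if $\lambda_1>0$. Further, $\Psi=\lambda_2d+h$ with $\lambda_2\ge0$ and $h$ closed and convex. The feasible set is $Q=\operatorname{dom}d\cap\operatorname{dom}h$, and $x_0\in U\cap Q$.

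Put $\lambda=\lambda_1+\lambda_2$. Move $\lambda_1d$ from $f$ to $\Psi$ and multiply the norm by $\sqrt\sigma$. We may then assume that $\sigma=1$, that $\Psi=\lambda d+h$, and that

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2\qquad(x,y\in E).\tag{3}$$

We do so throughout. To recover the general statements, read $L/\sigma-\lambda_1$ for $L$.

Two standard facts will be used repeatedly. The first is a direct computation. The second follows from strong convexity and the subdifferential sum rule [22].

**Property 1.** $\Delta(z,x)=\Delta(z,y)+\Delta(y,x)+\langle\nabla d(y)-\nabla d(x),z-y\rangle$ for $x,y\in U$.

**Property 2.** Let $F=\mu d+G$, where $\mu>0$ and $G$ is closed, convex and finite at some point of $U$. Then $F$ has a unique minimizer $z$. It lies in $U$, satisfies $-\mu\nabla d(z)\in\partial G(z)$, and $F\ge F(z)+\mu\Delta(\cdot,z)$.

### 2.1 Measuring the asymmetry of a Bregman divergence

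**Definition 1.** For $\eta\in(0,\infty]$, the *asymmetry modulus* of $d$ is

$$\omega(\eta)=\sup\left\{\frac{4\,|\Delta(x,w)-\Delta(w,x)|}{\|\nabla d(w)-\nabla d(x)\|_*^2}\ :\ x\ne w\in U,\ S(x,w)\le\eta\right\}.$$

We say that $d$ has *vanishing asymmetry* if $\omega(\eta)\to0$ as $\eta\to0$.

This differs from the symmetry coefficient $\inf\Delta(x,w)/\Delta(w,x)$ of [19], which is zero for the entropy. The asymmetry of the divergence of $f$ itself was used in [20] to refine Euclidean rates.

Given $x,w\in U$, define

$$v=\nabla d(w)-\nabla d(x),\qquad w_t=\nabla d^*(\nabla d(x)+tv),\qquad\varphi(t)=\Delta(x,w_t).$$

Then $\varphi(t)=d^*(\nabla d(x)+tv)-d^*(\nabla d(x))-t\langle v,x\rangle$. Hence $\varphi(0)=\varphi'(0)=0$, $\varphi'(1)=S(x,w)$, and $0\le\varphi''\le\|v\|_*^2$ almost everywhere. Asymmetry is the error of the trapezoid rule for $\varphi'$:

$$T[t,t']:=\varphi(t')-\varphi(t)-\tfrac{t'-t}2\big(\varphi'(t)+\varphi'(t')\big)=\tfrac12\big(\Delta(w_t,w_{t'})-\Delta(w_{t'},w_t)\big).\tag{4}$$

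**Property 3.**

1. Always $\omega\le1$.
2. If $\|\nabla^2d^*(\xi)-\nabla^2d^*(\xi')\|\le\chi$ whenever $\|\xi-\xi'\|_*\le b$, then $\omega(\eta)\le\max\{\chi,4\eta/b^2\}$. So uniform continuity of $\nabla^2d^*$ implies vanishing asymmetry.
3. If $|\varphi'''|\le2\|v\|_*\varphi''$ for all $x,w$, then $\omega(\eta)\le2\sqrt\eta$. This holds for $\sum_jx_j\ln x_j$ on the simplex with the $\ell_1$ norm, and for $\operatorname{tr}X\ln X$ on density matrices with the trace norm.

*Proof.* We have

$$2T[0,1]=\int_0^1(1-2t)\varphi''(t)\,dt=\int_0^{1/2}(1-2t)\big(\varphi''(t)-\varphi''(1-t)\big)\,dt.$$

This gives part 1, and part 2 when $\|v\|_*\le b$. When $\|v\|_*>b$, use $|2T[0,1]|\le S(x,w)\le\eta$.

For part 3, integration by parts gives

$$|2T[0,1]|=\Big|\int_0^1t(1-t)\varphi'''(t)\,dt\Big|\le\tfrac12\|v\|_*S(x,w).$$

Since $S(x,w)\le\|v\|_*^2$, the ratio in Definition 1 is at most $2\sqrt{S(x,w)}$.

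Both entropies are $1$-strongly convex by Pinsker's inequality. For both, $2\|v\|_*$ is the length of the smallest interval $I$ containing the entries, or eigenvalues, of $v$. Up to an affine function, $\varphi(t)=\ln\int_Ie^{ts}\,d\nu(s)$ for a positive measure $\nu$. This is immediate for vectors. For matrices it is Stahl's theorem [23], which represents $\operatorname{tr}e^{Y+tV}$ in this way for Hermitian $Y,V$. So $\varphi''$ and $\varphi'''$ are the variance and third central moment of a distribution on $I$, and $|\varphi'''|\le|I|\varphi''$. ∎

### 2.2 Bounding second differences

**Definition 2.** A *corrector* with strength $\gamma>0$ and radius $\delta\in(0,\infty]$ consists of a number $\tau\in[0,1)$, a function $R$ on $U\times U$, and closed convex functions $N_x$ $(x\in U)$ that are finite on $\operatorname{dom}d$. Two conditions are required for all $x,y,z\in U$. First,

$$\tfrac\gamma2\|y-x\|^2\le R(y,x)\le\Delta(y,x).\tag{5}$$

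Second, if $\Delta(y,x)\le\delta$ and $\pi\in\partial N_x(y)-\tau(\nabla d(y)-\nabla d(x))$, then

$$\tfrac\gamma2\|z-2y+x\|^2\le R(y,x)+\Delta(z,y)-R(z,y)-\langle\pi,z-y\rangle.\tag{6}$$

Along a sequence of iterates the terms $R$ telescope, and the term in $\pi$ will be cancelled by an optimality condition. By the triangle inequality, the *trivial corrector* $\tau=0$, $N_x=0$, $R=\Delta/2$ has $\gamma=1/4$ and $\delta=\infty$. It corresponds to the 4 in (2). Every prox-function admits a better one.

**Lemma 1 (Averaging corrector).** Let $\Lambda=\ln\frac43$ and $\rho=\frac13-\frac\Lambda2$. The choices $\tau=\frac15$,

$$N_x(y)=\frac35\int_{3/4}^1\frac{\Delta(x+\theta(y-x),x)}{\theta^3}\,d\theta+\frac{3\rho}{10}\|y-x\|^2,$$

$$R(y,x)=\frac45\Delta(y,x)-\frac{3(1+\rho)}{20}\|y-x\|^2$$

define a corrector with $\gamma=9/34$ and $\delta=\infty$.

*Proof.* The function $N_x$ is convex, finite on $\operatorname{dom}d$, and closed by Fatou's lemma. As $0<\rho<\frac13$, we have $R(y,x)\ge\frac15\|y-x\|^2$, and (5) follows.

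Put $r=y-x$, $s=z-y$, $G(\theta)=\Delta(x+\theta r,x)$ and $\xi_\theta=\nabla d(x+\theta r)-\nabla d(x)$. Then $G'(\theta)=\langle\xi_\theta,r\rangle$. Consider the point

$$o=(x+\theta r)+\tfrac\theta2(s-r)=(1-\tfrac\theta2)x+\tfrac\theta2z.$$

Applying strong convexity of $\Delta(\cdot,x)$ to each representation gives

$$G(\theta)+\tfrac\theta2\langle\xi_\theta,s-r\rangle+\tfrac{\theta^2}8\|s-r\|^2\le\Delta(o,x)\le\tfrac\theta2\Delta(z,x)-\tfrac\theta4(1-\tfrac\theta2)\|r+s\|^2.$$

Multiply by $2\theta^{-3}$ and rearrange:

$$\frac{\|s-r\|^2}{4\theta}+\Big(\frac1{\theta^2}-\frac1{2\theta}\Big)\frac{\|r+s\|^2}2\le\frac{\Delta(z,x)-\langle\xi_\theta,s\rangle}{\theta^2}+\Big(\frac{G(\theta)}{\theta^2}\Big)'.$$

Integrate over $[\frac34,1]$, using $G(\theta)/\theta^2\ge\frac12\|r\|^2$ at the lower endpoint. With $\bar\xi=\int_{3/4}^1\theta^{-2}\xi_\theta\,d\theta$, this yields

$$\tfrac\Lambda4\|s-r\|^2+\tfrac\rho2\|r+s\|^2+\tfrac12\|r\|^2\le\tfrac13\Delta(z,x)+\Delta(y,x)-\langle\bar\xi,s\rangle.$$

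Every admissible $\pi$ equals $\frac35(\bar\xi+\rho j)-\frac15\xi_1$ for some subgradient $j$ of $\frac12\|\cdot\|^2$ at $r$. Use $\frac12\|r+s\|^2\ge\frac12\|r\|^2+\langle j,s\rangle$ and expand $\Delta(z,x)$ by Property 1:

$$\tfrac\Lambda4\|s-r\|^2+\tfrac{1+\rho}2\|r\|^2\le\tfrac43\Delta(y,x)+\tfrac13\Delta(z,y)-\tfrac53\langle\pi,s\rangle.$$

The triangle inequality gives $\|r\|^2\ge\frac14\|s-r\|^2+\frac12(\|r\|^2-\|s\|^2)$. Substituting this and multiplying by $\frac35$ proves (6) with $\frac15+\frac{9\Lambda}{40}$ in place of $\gamma$. That number exceeds $\frac9{34}$, because $\Lambda>0.2876>\frac{44}{153}$. ∎

The second corrector uses an approximate reflection of $x$ through $y$. The exact reflection $2y-x$ may lie outside $\operatorname{dom}d$.

**Lemma 2 (Reflection corrector).** Let $\varepsilon>0$ and $\omega(\eta)\le\varepsilon$. The choices

$$\tau=\tfrac12,\qquad R=\tfrac12\Delta,\qquad N_x(y)=\tfrac14\min_w\Big\{\Delta(w,x)+\tfrac1\varepsilon\|2y-x-w\|^2\Big\}$$

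define a corrector with $\gamma=\frac1{2(1+\varepsilon)}$ and $\delta=\eta/8$. Moreover,

$$R(y,x)-\tfrac\gamma2\|y-x\|^2\ge\frac{\varepsilon}{2(1+\varepsilon)}\Delta(y,x).\tag{7}$$

*Proof.* Strong convexity gives (7), and hence (5).

Let $w\in U$ attain the minimum, put $e=2y-x-w$, and use the notation of Section 2.1 with $S=S(x,w)$. By Property 2, $v$ is a subgradient of $\frac1\varepsilon\|\cdot\|^2$ at $e$. Thus $\|e\|=\frac\varepsilon2\|v\|_*$ and $\langle v,e\rangle=\frac\varepsilon2\|v\|_*^2$.

The function $N_x$ is finite and convex. Any subgradient of the infimal convolution at $2y-x$ is a subgradient of $\Delta(\cdot,x)$ at $w$, so $\partial N_x(y)=\{v/2\}$. It follows that $v$ and $w$ depend continuously on $y$, and that

$$\pi=\tfrac12(\nabla d(w)-\nabla d(y)).$$

Since $2(y-x)=w-x+e$, Property 1 gives

$$\Delta(y,w_t)=\Delta(y,x)+\varphi(t)-t\Big(\frac S2+\frac\varepsilon4\|v\|_*^2\Big).\tag{8}$$

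*Step 1: if $S\le\eta$, then (6) holds.* By (4), $\varphi(1)\le\frac S2+\frac\varepsilon8\|v\|_*^2$. So (8) at $t=1$ gives $\Delta(y,w)\le\Delta(y,x)-\frac1{2\varepsilon}\|e\|^2$. By strong convexity and Property 1,

$$\tfrac12\|z-w\|^2+\tfrac1{2\varepsilon}\|e\|^2\le\Delta(z,w)+\tfrac1{2\varepsilon}\|e\|^2\le\Delta(z,y)+\Delta(y,x)-2\langle\pi,z-y\rangle.$$

Now $z-2y+x=(z-w)-e$. By the triangle and Cauchy–Schwarz inequalities, the left side is at least $\|z-2y+x\|^2/(2(1+\varepsilon))$. Dividing by 2 gives (6).

*Step 2: if $S\le\eta$, then $S\le8\Delta(y,x)$.* For $0\le t<t'\le1$ we have $S(w_t,w_{t'})=(t'-t)(\varphi'(t')-\varphi'(t))\le S$. Hence $|T[t,t']|\le\frac\varepsilon8(t'-t)^2\|v\|_*^2$, and

$$\varphi(\tfrac12)=\tfrac S8+\tfrac12\big(T[0,1]+T[0,\tfrac12]-T[\tfrac12,1]\big)\le\tfrac S8+\tfrac{3\varepsilon}{32}\|v\|_*^2.$$

Inserting this in (8) at $t=\frac12$ gives $0\le\Delta(y,x)-S/8$.

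*Step 3: if $\Delta(y,x)\le\eta/8$, then $S\le\eta$.* Suppose $S>\eta$. As a function of $y$, $S$ is continuous and vanishes at $y=x$. It therefore equals $\eta$ at some $y'=x+\theta(y-x)$ with $0<\theta<1$. Step 2 gives $\eta/8\le\Delta(y',x)\le\theta\Delta(y,x)<\eta/8$, a contradiction. ∎

**Remark 1.** The value of $\gamma$ came only from the bounds $\Delta(y,x)\ge\frac12\|y-x\|^2$ and $\Delta(z,w)\ge\frac12\|z-w\|^2$. Also $\|w-x\|^2\le S\le\eta$. Suppose $d$ is $\sigma'$-strongly convex, with $\sigma'\ge1$, on a convex set containing $x,y,z$ and all points of $U$ within $\sqrt\eta$ of $x$. Then (5)–(7) hold at these points with $\gamma=\frac1{2(1/\sigma'+\varepsilon)}$.

## 3 Corrected $\infty$-memory AGM-EF

Fix a corrector. Algorithm 1 lists the method, and all its minimizations are over $Q$.

---

**Algorithm 1.** Set $z_0=\bar z_0=x_0$, $A_0=B_0=0$, $\mu_0=1$ and $\psi_0=\Delta(\cdot,x_0)$. For $k=1,2,\dots$:

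1. Let $a_k$ be the positive root of $La^2=\gamma\mu_{k-1}(B_{k-1}+a)$, and set $A_k=B_{k-1}+a_k$.
2. Set $u_k=(B_{k-1}\bar z_{k-1}+a_kz_{k-1})/A_k$ and $\ell_k=f(u_k)+\langle\nabla f(u_k),\cdot-u_k\rangle$.
3. Set $\psi_k=\psi_{k-1}+(A_k-A_{k-1})(\ell_k+\Psi)$.
4. For $t\in[0,1]$, let $z_k(t)$ denote the minimizer of
$$F_t=\psi_k+t\big[a_k(\ell_k+\Psi)+\mu_{k-1}\big(N_{z_{k-1}}-\tau\Delta(\cdot,z_{k-1})\big)\big].$$
5. Set $\hat z_k=z_k(0)$ and output $x_k=(B_{k-1}\bar z_{k-1}+a_k\hat z_k)/A_k$.
6. If $\Delta(z_k(1),z_{k-1})\le\delta$, set $t_k=1$. Otherwise, if $\Delta(\hat z_k,z_{k-1})\ge\delta/2$, set $t_k=0$. Otherwise find $t_k$ by bisection with $\delta/2\le\Delta(z_k(t_k),z_{k-1})\le\delta$.
7. Set $z_k=z_k(t_k)$, $\beta_k=(1+t_k)a_k$, $B_k=B_{k-1}+\beta_k$, $\mu_k=1+\lambda B_k$ and $\bar z_k=(B_{k-1}\bar z_{k-1}+\beta_kz_k)/B_k$.

---

The coefficient of $d$ in $F_t$ is at least $(1-\tau)\mu_{k-1}$, and the remainder is closed and convex. So $z_k(t)\in U\cap Q$ is well defined by Property 2.

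The bisection terminates because $z_k(t)$ is continuous in $t$. To see this, write $F_t=F_0+tH$ on $Q$. For $t<t'$, strong convexity of $F_t$ and $F_{t'}$ gives

$$(1-\tau)\|z_k(t)-z_k(t')\|^2\le(t'-t)\big(H(z_k(t))-H(z_k(t'))\big).$$

Thus $H(z_k(t))$ is monotone, hence bounded on $[0,1]$, and continuity follows.

Write $r_k=z_k-z_{k-1}$, $\Delta_k=\Delta(z_k,z_{k-1})$ and $R_k=R(z_k,z_{k-1})$. Step 6 ensures that

$$t_k>0\ \Rightarrow\ \Delta_k\le\delta,\qquad\qquad t_k<1\ \Rightarrow\ \Delta_k\ge\delta/2.\tag{9}$$

The analysis in [1] rests on the relation $A_kJ(x_k)\le\min\psi_k$. We show that it survives our larger weights. Each shortened step even adds the slack

$$\zeta_k=(1-t_k)\big(R_k-\tfrac\gamma2\|r_k\|^2\big)\ge0,$$

which will limit the progress that such steps can lose.

**Lemma 3.** For all $k\ge1$,

$$A_kf(x_k)+\sum_{i<k}\beta_i\Psi(z_i)+a_k\Psi(\hat z_k)+\sum_{i<k}\zeta_i\le\min\psi_k.\tag{10}$$

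In particular, by convexity of $\Psi$, $\ A_kJ(x_k)+\sum_{i<k}\zeta_i\le\min\psi_k$.

*Proof.* Let $\Phi_k=\psi_k+t_ka_k(\ell_k+\Psi)$. It equals $\mu_kd+B_kh$ plus an affine function. By the sum rule there is

$$\pi_k\in\partial N_{z_{k-1}}(z_k)-\tau(\nabla d(z_k)-\nabla d(z_{k-1}))$$

such that $z_k$ minimizes $\Phi_k+t_k\mu_{k-1}\langle\pi_k,\cdot\rangle$. Property 2 gives

$$\Phi_k(z_{k+1})-\Phi_k(z_k)\ge\mu_k\Delta_{k+1}-t_k\mu_{k-1}\langle\pi_k,r_{k+1}\rangle.\tag{11}$$

Define the potential

$$V_k=\Phi_k(z_k)-\sum_{i\le k}\beta_i(\ell_k+\Psi)(z_i).$$

Then $V_1=\psi_0(z_1)\ge\mu_0R_1$. With the affine function $e=\ell_{k+1}-\ell_k$, we have $\Phi_{k+1}=\Phi_k+\beta_{k+1}(\ell_{k+1}+\Psi)+t_ka_ke$. Since $B_k-t_ka_k=A_k$, it follows that

$$V_{k+1}-V_k=\Phi_k(z_{k+1})-\Phi_k(z_k)-A_ke(p),\tag{12}$$

where

$$p=\frac{B_k\bar z_k-t_ka_kz_{k+1}}{A_k}=u_k+\frac{a_k}{A_k}(r_k-t_kr_{k+1}).$$

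The last term of (12) satisfies

$$\begin{aligned}A_ke(p)&\overset{(a)}\le A_k\big(f(p)-\ell_k(p)\big)\overset{(b)}\le\mu_{k-1}\tfrac\gamma2\|r_k-t_kr_{k+1}\|^2\\&\overset{(c)}\le\mu_{k-1}\big[(1-t_k)\tfrac\gamma2\|r_k\|^2+t_k\tfrac\gamma2\|r_k-r_{k+1}\|^2\big]\\&\overset{(d)}\le\mu_{k-1}\big[R_k-\zeta_k+t_k(\Delta_{k+1}-R_{k+1})-t_k\langle\pi_k,r_{k+1}\rangle\big].\end{aligned}\tag{13}$$

Here (a) is convexity of $f$, (b) is (3) with Step 1, (c) is convexity of $\|\cdot\|^2$, and (d) is (6), which applies by (9) whenever $t_k>0$. The point $p$ may be infeasible, which is why (3) is assumed on all of $E$.

Combine (11)–(13). The terms in $\pi_k$ cancel. Since $1\le\mu_{k-1}\le\mu_k$ and $\Delta_{k+1}\ge R_{k+1}$,

$$V_{k+1}-V_k\ge\mu_kR_{k+1}-\mu_{k-1}R_k+\zeta_k.\tag{14}$$

Hence $V_k\ge\mu_{k-1}R_k+\sum_{i<k}\zeta_i$.

This bound used (9) only at indices below $k$, so it remains true if $t_k$ is replaced by $0$. In that case $z_k=\hat z_k$, $\bar z_k=x_k$, $\Phi_k(z_k)=\min\psi_k$ and $x_k-u_k=a_kr_k/A_k$. By (3), Step 1 and (5),

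$$A_k\big(f(x_k)-\ell_k(x_k)\big)\le\mu_{k-1}\tfrac\gamma2\|r_k\|^2\le\mu_{k-1}R_k.$$

Together with the bound on $V_k$, this is (10). ∎

It remains to bound the growth of $A_k$.

**Lemma 4.** Let $\tilde k=k-\frac12\sum_{i<k}(1-t_i)$. Then

$$A_k\ge\frac\gamma L\max\Big\{\tilde k^2,\ \big(1+\sqrt{\gamma\lambda/L}\big)^{2\tilde k-3}\Big\}.$$

*Proof.* The numbers $b_k=\sqrt{\gamma\mu_{k-1}/L}$ are nondecreasing, and $a_k=b_k\sqrt{A_k}\le A_k$. In particular $\sqrt{A_k}\ge b_k$ and $A_1=b_1^2=\gamma/L$, which settles $k=1$. Next,

$$\big(\sqrt{A_{k+1}}-\tfrac12b_{k+1}\big)^2=B_k+\tfrac14b_{k+1}^2\ge\big(\sqrt{A_k}+\tfrac12t_kb_k\big)^2.$$

So $\sqrt{A_{k+1}}\ge\sqrt{A_k}+\frac{1+t_k}2b_1$, and summing gives the first bound.

For the second, $B_k+B_{k-1}\le2A_k$ implies

$$\sqrt{B_k}-\sqrt{B_{k-1}}\ge\frac{(1+t_k)a_k}{2\sqrt{A_k}}\ge\frac{1+t_k}2\sqrt{\gamma\lambda/L}\,\sqrt{B_{k-1}}.$$

By Bernoulli's inequality, $B_k\ge(1+\sqrt{\gamma\lambda/L})^{1+t_k}B_{k-1}$. The same computation with $t_k=0$ gives $A_k\ge(1+\sqrt{\gamma\lambda/L})B_{k-1}$. Starting from $B_1\ge\gamma/L$, the total exponent is $1+\sum_{i=2}^{k-1}(1+t_i)\ge2\tilde k-3$. ∎

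Lemmas 1–4 give the main result.

**Theorem 1.** Let $x\in Q$. For all $k>K$, Algorithm 1 satisfies

$$J(x_k)-J(x)\le CL\,\Delta(x,x_0)\min\left\{\frac1{(k-K)^2},\ \Big(1+\sqrt{\tfrac\lambda{CL}}\Big)^{-2(k-K)+3}\right\}$$

in each of the following cases.

**(a)** For every norm and prox-function, with the averaging corrector:
$$C=\frac{34}9,\qquad K=0.$$

**(b)** For every $\varepsilon>0$ and $\eta$ with $\omega(\eta)\le\varepsilon$, with the reflection corrector:
$$C=2(1+\varepsilon),\qquad K=\frac{16(1+\varepsilon)\,\Delta(x,x_0)}{\varepsilon\eta}.$$

*Proof.* Since $\ell_i\le f$, we have $\psi_k(x)\le\Delta(x,x_0)+A_kJ(x)$. By Lemma 3,

$$A_k\big(J(x_k)-J(x)\big)+\sum_{i<k}\zeta_i\le\Delta(x,x_0).\tag{15}$$

We may assume $J(x_k)\ge J(x)$. By Lemma 4 with $C=1/\gamma$, it suffices to show $\tilde k\ge k-K$. In case (a), $\delta=\infty$, so all $t_i=1$. In case (b), (7) and (9) give

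$$\zeta_i\ge(1-t_i)\frac{\varepsilon\eta}{32(1+\varepsilon)},\tag{16}$$

and (15) yields $\frac12\sum_{i<k}(1-t_i)\le K$. ∎

**Remark 2.** Case (a) has a smaller contraction factor than (2) for every $\lambda>0$, and a smaller sublinear term for $k\ge35$. In case (b), the delay $K$ does not depend on $k$, $L$ or $\lambda$, and the algorithm does not need to know it.

With vanishing asymmetry, $C$ can be taken arbitrarily close to 2, and no smaller constant holds for this class. Indeed, the class contains $d=\frac12\|\cdot\|_2^2$. Drori [9] proved that, in high enough dimension, every deterministic method using $k$ gradients has worst-case error at least $(1-o(1))L\|x^*-x_0\|_2^2/k^2$ on $L$-smooth convex functions. This equals $(2-o(1))L\Delta(x^*,x_0)/k^2$.

### 3.1 Notes on the computations

Each iteration evaluates one gradient, at $u_k\in Q$. The function $\psi_k$ is determined, up to a constant, by $A_k$ and one weighted sum of gradients. Steps 4–6 solve strongly convex problems that make no further call to $f$. For the reflection corrector, conjugation gives

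$$N_x(y)=\tfrac14\max_v\Big\{2\langle v,y-x\rangle-\Delta\big(x,\nabla d^*(\nabla d(x)+v)\big)-\tfrac\varepsilon4\|v\|_*^2\Big\}.$$

So Step 4 is a saddle problem, and for fixed $v$ its minimization is an ordinary Bregman proximal step of the kind used in [1].

### 3.2 Bounding the duality gap

As in [1], let $f(x)=\max_{\alpha\in Q_2}\phi(x,\alpha)$. Here $Q_2$ is convex, and $\phi$ is concave in $\alpha$ and convex and differentiable in $x$. Let $\alpha(x)$ attain the maximum, and put

$$\mathcal D(\alpha)=\inf_{x\in Q}\{\phi(x,\alpha)+\Psi(x)\},\qquad\alpha_k=\frac1{A_k}\sum_{i\le k}(A_i-A_{i-1})\,\alpha(u_i).$$

**Theorem 2.** If $M=\sup_{x\in Q}\Delta(x,x_0)$ is finite, then $J(x_k)-\mathcal D(\alpha_k)$ obeys the bounds of Theorem 1 with $M$ in place of $\Delta(x,x_0)$.

*Proof.* The function $f-\phi(\cdot,\alpha(u_i))$ is nonnegative and vanishes at $u_i$. So $\ell_i$ is also the tangent of $\phi(\cdot,\alpha(u_i))$ at $u_i$, and lies below it. Concavity in $\alpha$ gives $\min\psi_k\le M+A_k\mathcal D(\alpha_k)$. By Lemma 3,

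$$A_k\big(J(x_k)-\mathcal D(\alpha_k)\big)+\sum_{i<k}\zeta_i\le M.$$

The gap is nonnegative, so the argument following (15) applies. ∎

## 4 Doubling the Exponent on the Simplex

Let $d$ be the entropy on the simplex with the $\ell_1$ norm. Assume $0<\lambda\le L$ and put $\kappa=L/\lambda$. By Property 2, $J$ has a minimizer $x^*\in U$.

Euclidean methods with exponent 2 use the strong convexity inequality between an iterate and $x^*$ in both directions [12, 13, 14]. A continuous-time version for symmetric divergences appears in [21]. We do the same by adding the reversed divergences $\Delta(z_i,\cdot)$ to the estimation function. This turns the prox-function into

$$d_m(x)=d(x)-\sum_jm_j\ln x_j,\qquad m\in U,$$

which is again essentially smooth and $1$-strongly convex.

**Lemma 5.** The modulus of $d_m$ satisfies $\omega(\eta)\le2\sqrt\eta$. Moreover, $d_m$ is $\frac2{1+\varepsilon}$-strongly convex on $\{x\in U:\|x-m\|_1\le2\varepsilon\}$.

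*Proof.* The Hessian of $d_m$ is $\operatorname{diag}(1/c_j)$ with $c_j=x_j^2/(x_j+m_j)$. Since $2c_j\le x_j+(x_j-m_j)_+$, we have $\sum_jc_j\le(1+\varepsilon)/2$ on the stated set. The Cauchy–Schwarz inequality gives the strong convexity.

Now form the curve $w_t$ of Section 2.1 for $d_m$. Its $j$-th coordinate has derivative $c_j(v_j-\bar v)$, where $\bar v=\sum c_jv_j/\sum c_j$ and the $c_j$ are evaluated at $w_t$. Hence

$$\varphi''=\sum_jc_j(v_j-\bar v)^2,\qquad\varphi'''=\sum_j\frac{dc_j}{dx_j}\,c_j(v_j-\bar v)^3.$$

As $0\le dc_j/dx_j\le1$ and $|v_j-\bar v|\le2\|v\|_*$, part 3 of Property 3 applies. ∎

**Theorem 3.** Let $\varepsilon\in(0,1]$ and $D\ge\max\{1,\Delta(x^*,x_0)\}$ be given. There is $k_0=O(\sqrt\kappa\,\ln(2\kappa D/\varepsilon))$, with an absolute implied constant, such that for every $k\ge k_0$ one can find with $k$ gradient evaluations a point $x\in Q$ satisfying

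$$J(x)-J(x^*)\le\lambda\left(1+\sqrt{\frac{\lambda}{(1+3\varepsilon)L}}\right)^{-2(k-k_0)}.$$

*Proof.* For $z\in U$, let $P(z)$ minimize $\langle\nabla f(z),\cdot\rangle+\Psi+L\Delta(\cdot,z)$. Property 2, applied to $J$ and to this function, together with (3) gives

$$\lambda S(P(z),x^*)\le J(P(z))-J(x^*)+\lambda\Delta(x^*,P(z))\le L\Delta(x^*,z).\tag{17}$$

*Warm start.* Run Algorithm 1 with the trivial corrector. By Property 2 and Lemma 3,

$$(1+\lambda A_k)\Delta(x^*,\hat z_k)\le\psi_k(x^*)-\min\psi_k\le D.$$

By Lemma 4 and (17), after $O(\sqrt\kappa\ln(2\kappa D/\varepsilon))$ iterations the point $y_0=P(\hat z_k)$ satisfies $S(y_0,x^*)\le\varepsilon^3/128$. Then $x^*$ lies in the ball $\mathcal B=\{x:\|x-y_0\|_1\le\varepsilon/2\}$. Add the indicator of $\mathcal B$ to $h$. This does not change $x^*$.

*Main phase.* Restart Algorithm 1 from $y_0$ with $\gamma=1/(1+3\varepsilon)$, and put $m_k=(y_0+\lambda B_k\bar z_k)/\mu_k$. Let $\Delta^{(k)}$ be the divergence of $d_{m_k}$. Make three changes.

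- Start from $\psi_0=S(\cdot,y_0)=\Delta^{(0)}(\cdot,y_0)$.
- In Steps 4 and 6 of iteration $k$, use $\Delta^{(k-1)}$ and the reflection corrector of $d_{m_{k-1}}$ with $\eta=\varepsilon^2/4$.
- After Step 7, add $\lambda\beta_k\Delta(z_k,\cdot)$ to $\psi_k$, and hence to $\Phi_k$.

After this addition, $\Phi_k$ equals $\mu_kd_{m_k}+B_kh$ plus an affine function. So the steps remain well defined.

All the points $z_i,\hat z_i,m_i$ lie in $\mathcal B$. Any point within $\sqrt\eta=\varepsilon/2$ of one of them is within $2\varepsilon$ of every $m_j$. By Lemma 5 and Remark 1 with $\sigma'=2/(1+\varepsilon)$, inequalities (5)–(7) hold at these points for each $d_{m_j}$ and our $\gamma$.

We now check Lemma 3, with $R_k=\frac12\Delta^{(k-1)}(z_k,z_{k-1})$. The added term and its gradient vanish at $z_k$. Hence (12) is unchanged, and (11) holds with $\Delta^{(k)}$. Applying (13) with $d_{m_{k-1}}$ gives

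$$V_{k+1}-V_k\ge\mu_k\Delta^{(k)}(z_{k+1},z_k)-\tfrac12\mu_{k-1}\Delta^{(k-1)}(z_{k+1},z_k)-\mu_{k-1}R_k+\zeta_k.$$

The function $\mu_kd_{m_k}-\mu_{k-1}d_{m_{k-1}}=\lambda\beta_kd_{z_k}$ is convex, so $\mu_{k-1}\Delta^{(k-1)}\le\mu_k\Delta^{(k)}$. This gives (14). The first and last steps of that proof are unchanged, so (10) holds with $\psi_k$ taken before the $k$-th addition. Lemma 4 and (16) also hold as before.

*Conclusion.* Optimality of $x^*$ gives

$$\Psi(z)\ge\Psi(x^*)-\langle\nabla f(x^*),z-x^*\rangle+\lambda\Delta(z,x^*).$$

Put $W=\lambda\sum_{i<k}\beta_i\Delta(z_i,x^*)$. By convexity of $f$, the left side of (10) is at least $A_kJ(x^*)+W+\sum_{i<k}\zeta_i$. By Property 2, its right side is at most

$$\psi_k(x^*)-\lambda A_k\Delta(x^*,\hat z_k)\le S(x^*,y_0)+A_kJ(x^*)+W-\lambda A_k\Delta(x^*,\hat z_k).$$

The terms $W$ cancel, leaving

$$\lambda A_k\Delta(x^*,\hat z_k)+\sum_{i<k}\zeta_i\le\varepsilon^3/128.$$

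By (16), $\tilde k\ge k-1$. Lemma 4, (17) and $\gamma\ge\frac14$ now give

$$J(P(\hat z_k))-J(x^*)\le\lambda\kappa^2\big(1+\sqrt{\gamma/\kappa}\big)^{5-2k}.$$

The warm start, the final step $P$ and the factor $\kappa^2(1+\sqrt{\gamma/\kappa})^5$ are absorbed into $k_0$. ∎

## 5 Application to Regularized Risk Minimization

The logistic and square losses are smooth on the whole space. So are the risks obtained by Nesterov's smoothing [2] in [1, Section 5]. For these it remains only to bound $\omega$.

**Example 1: Shannon and von Neumann entropy.** By Property 3 we may take $\eta=\varepsilon^2/4$, so $K\le128\,\Delta(x,x_0)/\varepsilon^3$ for $\varepsilon\le1$. Start from the uniform distribution on $n$ points, or from the matrix $I/n$, assumed feasible. Then $\Delta(x,x_0)\le\ln n$. For a budget of $k$ gradients, the choice $\varepsilon=(\ln n/k)^{1/4}$ gives

$$J(x_k)-J(x)\le\Big(2+O\big((\ln n/k)^{1/4}\big)\Big)\frac{L\,\Delta(x,x_0)}{k^2}\qquad\text{as }k/\ln n\to\infty.$$

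**Example 2: Entropy regularized LPBoost.** Here $\Psi$ is a multiple of a relative entropy plus the indicator of a capped simplex, and $f$ is a soft maximum of linear functions. The cap belongs to $h$, so it does not affect $\omega$. As the target error tends to zero, $L$ grows while $K$ stays fixed. Theorem 1(b) therefore divides the iteration bound obtained from (2) by a factor tending to $\sqrt{2/(1+\varepsilon)}$.

**Example 3: $\ell_p$ norms.** Let $1<p<2$, $q=p/(p-1)$ and $\vartheta>0$. Define $d$ by

$$d^*(\xi)=\tfrac{p-1}2\big(\|\xi\|_q^q+\vartheta^q\big)^{2/q}.$$

This is the restriction of the $1$-smooth, strictly convex function $\frac{p-1}2\|\cdot\|_q^2$ on $\mathbb R^{n+1}$ to a hyperplane at distance $\vartheta$ from the origin. Hence $d$ is an admissible prox-function for $\|\cdot\|_p$, and

$$\Delta(x,0)\le\frac{\|x\|_p^2}{2(p-1)}+\frac{(p-1)\vartheta^2}2.$$

The Hessian of $\frac12\|\cdot\|_q^2$ is homogeneous of degree zero. At a unit vector $\xi$ it is the quadratic form

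$$v\mapsto(q-1)\sum_j|\xi_j|^{q-2}v_j^2-(q-2)\Big(\sum_j|\xi_j|^{q-2}\xi_jv_j\Big)^2.$$

By Hölder's inequality, this form is uniformly continuous on the unit sphere, with a modulus depending only on $q$. So $d$ has vanishing asymmetry, with a bound depending only on $p$ and $\vartheta$. The constant $2+o(1)$ thus holds in $\ell_p$, at the cost of an arbitrarily small addition to the usual divergence.

## 6 Discussion

The constant 4 is not optimal for any norm or prox-function, and the Euclidean constant 2 does not require an inner product. Three questions remain.

- Without vanishing asymmetry, the best constant lies between $2$ and $34/9$, and we have not determined it.
- We prove the exponent 2 only on the simplex. The lower bound in Remark 2 concerns the class as a whole, so a particular geometry might allow faster rates.
- The method needs $L$ and exact solutions of its auxiliary problems, and the delay $K$ is large for small $\varepsilon$. Whether the saving in gradients can become a saving in running time is open.
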